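\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\sym}{\mathbf{S}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Xs}{X_\star}
\newcommand{\Ss}{S_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds for Approximating the Solution of\\
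Strictly Complementary Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how hard it is to get close to the solution of a semidefinite program
(SDP) whose solution is unique and strictly complementary. All our instances are
Max-Cut relaxations of unweighted graphs with these two properties. First, the
constant in the quadratic error bound can be $2^{2^{\Omega(n)}}$ on $n$ vertices,
even with bounded degree and a solution of rank two, and it never exceeds
$2^{2^{O(n\log n)}}$. Second, on the same examples, a feasible interior point
method that starts with suboptimality at least one and stays in a wide
neighborhood of its central path needs exponentially many steps to reach inverse
polynomial distance from the solution. This holds for every self-concordant
barrier of polynomial parameter, on every extended formulation, and for steps
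along rational curves of polynomial degree. Third, computing the solution to any
fixed entrywise error in $(0,1)$ is polynomial-time equivalent to exact
semidefinite feasibility.
\end{abstract}

\section{Introduction}
For a symmetric $n\times n$ cost matrix $C$, consider the following SDP in the
variable $X$:
\begin{equation}\tag{$\mathcal P$}\label{P}
\begin{array}{ll}
\text{minimize} & \ip{C}{X}\\
\text{subject to} & \diag(X)=\ones,\\
& X\succeq 0.
\end{array}
\end{equation}
We write $\Ell_n$ for its feasible set, $p_\star$ for its optimal value, and
$\gap(X)=\ip CX-p_\star$ for the suboptimality. If $C$ is the adjacency matrix of
a graph, then \eqref{P} is the Max-Cut relaxation of Goemans and Williamson
\cite{GW95}. Graphs in this paper are simple and unweighted. We call $C$, or the
graph, \emph{strictly nondegenerate} if \eqref{P} has a unique solution $\Xs$ and
satisfies strict complementarity (see Section~\ref{sec:conditions}).

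A feasible point with small suboptimality can be computed in polynomial time. We
ask what it takes to find a point near $\Xs$.
\begin{itemize}
\item \textbf{Size of the error bound:} A strictly nondegenerate problem satisfies
\begin{equation}\tag{EB}\label{EB}
\norm{X-\Xs}_F^2\le \kappa\,\gap(X)\qquad\text{for all }X\in\Ell_n,
\end{equation}
by \cite{Stu00,DU20}. Let $\kappa$ be the least valid constant. Ding and Udell
\cite{DU20} estimate $\kappa$ in terms of the primal and dual solutions, and give
an instance of \eqref{P} on which their condition number is $\sqrt n$. How large
can $\kappa$ be in terms of the input?
\item \textbf{Cost of locating the solution:} Given a strictly nondegenerate
problem, can an interior point method, or any algorithm, find even the leading
digits of $\Xs$ in polynomial time?
\end{itemize}

\paragraph{Importance of the two questions.}
Strict complementarity is the usual hypothesis for turning a small residual into
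a small distance to the solution. It underlies superlinear convergence of interior
point methods \cite{LSZ98} and local linear convergence of splitting methods
\cite{DLY26}. Together with uniqueness, it makes the solution a locally Lipschitz
function of the data \cite{NO99}, and both properties hold generically
\cite{AHO97,DU21}. Large discrepancies between residual and distance are
accordingly studied through the failure of strict complementarity
\cite{Stu00,Pat26}. For a linear program, the error bound constant has
polynomially many digits, so a linearly convergent method locates the solution
quickly. The two questions ask whether strict nondegeneracy restores this picture
for SDP.

\paragraph{Our contribution.}
We show that it does not, even for unweighted graphs. Table~\ref{tb:summary} lists
the results.

Theorem~\ref{thm:constant} gives explicit strictly nondegenerate graphs, of bounded
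degree and with a solution of rank two, for which $\kappa$ is doubly exponential.
Theorem~\ref{thm:ipm} gives an unconditional exponential lower bound on these
graphs for feasible methods that follow a central path within a wide neighborhood.
The bound does not depend on the choice of barrier or formulation, and it covers
higher order steps. Theorem~\ref{thm:universal} turns any feasible rational SDP
with variables in a box, however degenerate, into a strictly nondegenerate graph
whose solution displays an optimal point of that SDP up to a doubly exponentially
small error. The construction takes polynomial time. It follows that a single
entry of $\Xs$ can be approximated within $0.99$ in polynomial time if and only if
exact semidefinite feasibility can be decided in polynomial time. An error of $1$
is achieved by the identity matrix.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
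\hline
Quantity & Lower bound & Upper bound & Section\\
\hline
constant $\kappa$ in \eqref{EB} & $2^{2^{\Omega(n)}}$ & $2^{2^{O(n\log n)}}$
 & \ref{sec:constant}\\
path-following steps to distance $1/\mathrm{poly}(n)$ & $2^{\Omega(n)}$
 & $2^{O(n\log n)}$ & \ref{sec:ipm}\\
computing $\Xs$ to fixed entrywise error in $(0,1)$ & SDP feasibility
 & SDP feasibility & \ref{sec:complexity}\\
\hline
\end{tabular}
\caption{The worst case over strictly nondegenerate graphs on $n$ vertices. The
second row refers to the methods of Section~\ref{sec:ipm}, and the third to
polynomial-time reductions.}\label{tb:summary}
\end{table}

All three lower bounds come from one device. We build a chain of $O(k)$ unit
vectors, with small integer costs, that acts on an entry of $X$ like a linear cost
of size $2^{-\Theta(2^k)}$. Repeated squaring usually produces such numbers by
violating strict complementarity. The main point is that our chain preserves both
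strict complementarity and uniqueness. It can therefore be used to \emph{remove}
degeneracy, by applying perturbations that are too small to write down.

\paragraph{Paper organization.}
Section~\ref{sec:approach} constructs and analyzes the chain.
Sections~\ref{sec:constant}, \ref{sec:ipm} and~\ref{sec:complexity} apply it to
error bounds, interior point methods and complexity. Section~\ref{sec:discussion}
compares the results with earlier work and credits the ideas we borrow. Two
auxiliary proofs are in the appendix.

\paragraph{Notation.}
The space $\sym^n$ of symmetric matrices carries the trace inner product. The
Frobenius norm, operator norm and largest absolute entry are $\norm\cdot_F$,
$\opnorm\cdot$ and $\norm\cdot_\infty$. For vectors, $\norm\cdot$ is the Euclidean
norm. The principal submatrix of $X$ on an index set $J$ is $X_J$. We identify
$X\in\Ell_n$ with a \emph{configuration} of $n$ unit vectors having Gram matrix
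$X$, in a space of sufficiently large dimension, and we use the names of the
vectors as indices. Logarithms are to base two.

\section{The chain approach}\label{sec:approach}
After fixing the analytical conditions in Section~\ref{sec:conditions}, we proceed
in three steps. We estimate the energy of a chain (Section~\ref{sec:chain}), show
that attached chains act as linear costs (Section~\ref{sec:elimination}), and pass
from integer costs to graphs (Section~\ref{sec:graphs}). The central result of the
section is Theorem~\ref{thm:chain}.

\subsection{Analytical conditions}\label{sec:conditions}
The dual of \eqref{P} maximizes $\ones^\top y$ subject to
$S=C-\Diag(y)\succeq0$. Both problems satisfy Slater's condition. Hence both have
solutions, and a feasible pair is optimal exactly when $SX=0$. This equation gives
$y_i=(CX)_{ii}$, so the dual solution $y_\star$ and its slack $\Ss$ are always
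unique. For feasible $X$ we have $\gap(X)=\ip{\Ss}{X}$. The diagonal of $C$ has no
effect on the primal solutions, on $\Ss$, or on the gap.

\begin{definition}[Strict nondegeneracy]
The cost $C$ is strictly nondegenerate if \eqref{P} has a unique solution $\Xs$
and $\rank(\Xs)+\rank(\Ss)=n$.
\end{definition}

The rank condition is strict complementarity. A strictly nondegenerate problem is
also primal and dual nondegenerate in the sense of \cite{AHO97}.

\subsection{Defining the chain approach}
\subsubsection{A chain with a very small slope}\label{sec:chain}
A \emph{chain of length $k\ge1$} consists of unit vectors $u_0,\dots,u_{k+1}$ and
$w_0,\dots,w_k$. Its \emph{terminals} are $u_0,u_1$, and the other $2k+1$ vectors
are \emph{interior}. Its \emph{residuals} are
\[
r_j=u_j+w_j+2u_{j+1}+2u_{j+2}\quad(0\le j<k),\qquad r_k=u_k+u_{k+1}+w_k .
\]
Let $a_j$ be the vector of coefficients of $r_j$, and let
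$H_k=\sum_{j=0}^k a_ja_j^\top$. A configuration with Gram matrix $W$ has
\emph{energy} $\sum_j\norm{r_j}^2=\ip{H_k}{W}$. For $t\in[-1,1]$, let
$\varphi_k(t)$ be the least energy subject to $\ip{u_0}{u_1}=t$. The function
$\varphi_k$ is nonnegative and convex. We put
\[
\omega_j=1+2\ip{u_j}{u_{j+1}}=\norm{u_j+u_{j+1}}^2-1,\qquad
h(\omega)=-\frac{\omega^2}{3+2\omega},\qquad \eta_k=2^{-2^{k-1}}.
\]
The first lemma shows that a link with zero residual can square $\omega_j$.

\begin{lemma}[One link]\label{lem:link}
Let $u,v$ be unit vectors with $\omega=1+2\ip uv\in(-1,3)$, let $e$ be a unit
vector orthogonal to both, and let $-1<\omega'\le h(\omega)$. There are unit
vectors $w$ and $z=\gamma_1u+\gamma_2v+\gamma_3e$ with
\[
u+w+2v+2z=0,\qquad 1+2\ip vz=\omega',\qquad \norm{u-w}^2=-4\omega'.
\]
The $\gamma_i$ depend only on $\omega,\omega'$. The Gram determinant of $u,v,z$ is
\begin{equation}\label{eq:det}
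\tfrac14(1+\omega')(3+2\omega)\bigl(h(\omega)-\omega'\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Prescribe $\norm z=1$, $\ip vz=(\omega'-1)/2$ and $\ip uz=-(1+\omega)/2-\omega'$.
In the basis $u,v+z,v-z$, the prescribed Gram matrix becomes
\[
\begin{bmatrix}1&-1-\omega'&\omega+\omega'\\
-1-\omega'&1+\omega'&0\\ \omega+\omega'&0&3-\omega'\end{bmatrix}.
\]
Its determinant is $-(1+\omega')(\omega^2+(3+2\omega)\omega')$, which gives
\eqref{eq:det}. This is nonnegative and $u,v$ are independent, so $z$ exists. Put
$w=-u-2(v+z)$. The displayed matrix gives $\norm w=1$ and
$\norm{u+w}^2=4(1+\omega')$. The parallelogram law gives the last identity.
\end{proof}

To \emph{finish a chain from index $i$} is to apply Lemma~\ref{lem:link} with
$\omega_{j+1}=h(\omega_j)$ for $i\le j<k$, and then to choose $w_k$ opposite in
direction to $u_k+u_{k+1}$. On $(-1,0]$ we have $-\omega^2\le h(\omega)\le0$ and
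$|\sqrt{1+\omega}-1|\le|\omega|$. So if the earlier residuals vanish and
$\omega_i\in(-1,0]$, the finished chain satisfies
\begin{equation}\label{eq:finish}
\text{energy}=\norm{r_k}^2\le\omega_k^2\le|\omega_i|^{2^{k-i+1}}.
\end{equation}

\begin{lemma}[Energy and slope]\label{lem:energy}
The following hold.
\begin{enumerate}
\item[(a)] $\varphi_k(-\frac12)=0$, and $\varphi_k(t)\le\eta_k$ for $|t|\le\frac12$.
\item[(b)] In a configuration of energy at most $\rho^2$, where $0\le\rho\le1$,
we have $\norm{u_j-w_j}^2\le36\rho^{2^{j+1-k}}$ for $0\le j<k$.
\item[(c)] If $|t|\le\frac13$, then $\varphi_k(t)>0$, and every subgradient
$g\in\partial\varphi_k(t)$ satisfies $2^{-2^{k+4}}\le g\le6\eta_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), finish the chain from index $0$. If $t=-\frac12$, all $\omega_j$ vanish.
If $|t|\le\frac12$, then $\omega_0\in[0,2]$ and $\omega_1\in[-\frac47,0]$, so
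\eqref{eq:finish} bounds the energy by $(4/7)^{2^k}\le\eta_k$.

For (b), put $\delta_j=|\,\norm{u_j+u_{j+1}}-1|$. We prove (b) together with
$\delta_j\le4\rho^{2^{j-k}}$ by downward induction. We have
$\delta_k\le\norm{r_k}\le\rho$. Let $j<k$ and $\sigma=\rho^{2^{j+1-k}}\in[\rho,1]$.
Since $\norm{u_j+w_j}\ge2-2\delta_{j+1}-\rho$,
\[
\norm{u_j-w_j}^2=4-\norm{u_j+w_j}^2\le4(2\delta_{j+1}+\rho)\le36\sigma .
\]
The identity $u_j+u_{j+1}=-u_{j+2}+\frac12r_j+\frac12(u_j-w_j)$ now gives
$\delta_j\le\rho/2+3\sqrt\sigma\le4\sqrt\sigma$.

For (c), we have $\delta_0\ge\sqrt{4/3}-1>1/8$. The bound on $\delta_0$ with
$\rho^2=\varphi_k(t)$ yields $\varphi_k(t)\ge32^{-2^{k+1}}\ge2^{-2^{k+4}}$. The
subgradient inequality at $-\frac12$ gives
$g\ge\varphi_k(t)/(t+\frac12)\ge\varphi_k(t)$. At $\frac12$ it gives
$g/6\le\eta_k$.
\end{proof}

The configurations built so far put all their energy into the last residual. An
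optimal configuration spreads it over every link.

\begin{lemma}[Every link is stressed]\label{lem:stress}
If a configuration attains $\varphi_k(t)>0$, then $r_j\neq0$ for all $j<k$.
\end{lemma}
\begin{proof}
Let $W$ be its Gram matrix and suppose $r_j=0$. We build a configuration $W'$ with
the same terminals in which all residuals other than $r_j$ vanish. For $i<j$, take
$u_{i+2}=-u_{i+1}$ and $w_i=-u_i$. Choose $w_j$ arbitrarily, and choose $u_{j+2}$
with $\ip{u_{j+1}}{u_{j+2}}=-\frac12$. For $j<i<k$, take $u_{i+2}=-u_i-u_{i+1}$ and
$w_i=u_i$. Finally take $w_k=-u_k-u_{k+1}$.

In the configuration $(1-s)W+sW'$, the residuals other than $r_j$ contribute
$(1-s)\varphi_k(t)$. The vector $p=u_j+2u_{j+1}+2u_{j+2}$ has
$\norm p^2=1+O(s)$. Replace $w_j$, which occurs only in $r_j$, by $-p/\norm p$.
The energy becomes $(1-s)\varphi_k(t)+O(s^2)$, which contradicts optimality for
small $s>0$.
\end{proof}

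\subsubsection{From chains to linear costs: the Schur complement}
\label{sec:elimination}
Let $B\in\sym^m$ be a cost on unit vectors $v_1,\dots,v_m$, called the \emph{core},
with Gram matrix $Y$. For $e=1,\dots,N$, choose indices $i_e\ne j_e$, a sign
$\sigma_e$ and a length $k_e$. Attach a chain of length $k_e$ with terminals
$u_0=v_{i_e}$ and $u_1=\sigma_ev_{j_e}$ and with new interior vectors. Let $C$ be
the cost matrix of $\ip BY$ plus the energies of all the chains. Define
$E_e\in\sym^m$ and $B(g)$ by
\[
t_e(Y)=\sigma_eY_{i_ej_e}=\ip{E_e}{Y},\qquad
B(g)=B+\sum_{e=1}^Ng_eE_e\quad(g\in\R^N).
\]
A chain can be moved by an isometry onto any two terminals with the same inner
product. Hence a configuration is optimal for $C$ exactly when $Y$ minimizes
\begin{equation}\label{eq:reduced}
\ip BY+\sum_{e=1}^N\varphi_{k_e}(t_e(Y))
\end{equation}
over $\Ell_m$ and each chain $e$ has energy $\varphi_{k_e}(t_e(Y))$.

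\begin{theorem}\label{thm:chain}
Let $X$ be a solution for $C$ with core block $Y$, and suppose
$\varphi_{k_e}(t_e(Y))>0$ for all $e$.
\begin{enumerate}
\item[(a)] The block of $\Ss$ indexed by the interior vectors is positive definite.
Let $\tilde S\in\sym^m$ be its Schur complement in $\Ss$.
\item[(b)] There are $g_e\in\partial\varphi_{k_e}(t_e(Y))$ such that $Y$ is a
solution for $B(g)$, with optimal slack $\tilde S$.
\item[(c)] If this $B(g)$ is strictly nondegenerate, then so is $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $\Ss=C-\Diag(y)$. The interior block is block diagonal, with one block
per chain, so fix a chain, of length $k$. Row $w_j$ of $\Ss X=0$ reads
$r_j=y_{w_j}w_j$. By Lemma~\ref{lem:stress}, $y_{w_j}\ne0$ for $j<k$.

Let $\xi$ be supported on the interior of this chain, with $\xi^\top\Ss\xi=0$.
Since $\Ss\succeq0$, we have $\Ss\xi=0$. Thus for every vector $v$ of the chain,
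\emph{including the terminals},
\begin{equation}\label{eq:row}
\sum_{i=0}^ka_i(v)\,a_i^\top\xi=y_v\,\xi(v).
\end{equation}
Suppose $\xi$ vanishes at $u_0,\dots,u_{j+1}$ and at $w_0,\dots,w_{j-1}$, as it
does for $j=0$. Then $a_i^\top\xi=0$ for $i<j$. The vector $u_j$ occurs in no
residual after $r_j$, so \eqref{eq:row} at $u_j$ gives $a_j^\top\xi=0$. If $j<k$,
then \eqref{eq:row} at $w_j$ gives $\xi(w_j)=0$, and $a_j^\top\xi=0$ then gives
$\xi(u_{j+2})=0$. If $j=k$, then $a_k^\top\xi=0$ gives $\xi(w_k)=0$. By induction,
$\xi=0$.

(b) Let $K_e$ be $H_{k_e}$ with the entries of $y$ subtracted from its interior
diagonal. Let $\Sigma_e\in\sym^2$ be the Schur complement of the interior block of
$K_e$, and let $g_e$ be twice its off-diagonal entry. The matrix
$R_e=K_e-(\Sigma_e\oplus0)$ has a positive definite interior block and zero Schur
complement, so $R_e\succeq0$. After embedding each matrix in its rows and columns,
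with the signs $\sigma_e$, we have
\begin{equation}\label{eq:split}
\Ss=\tilde S+\sum_eR_e ,
\end{equation}
where $\tilde S\succeq0$ agrees with $B(g)$ off the diagonal. Since
$\ip{\Ss}{X}=0$, each term of \eqref{eq:split} is orthogonal to $X$. In particular
$(Y,\tilde S)$ is an optimal pair for $B(g)$.

Every configuration $W$ of chain $e$ with terminal inner product $t$ has energy
$\ip{R_e}{W}+c_e+g_et$, where $c_e$ does not depend on $W$. So
$\varphi_{k_e}(t)\ge c_e+g_et$ for all $t$. Equality holds at $t_e(Y)$, because
$\ip{R_e}{X}=0$. Hence $g_e$ is a subgradient.

(c) By \eqref{eq:split}, the core block of any solution for $C$ is orthogonal to
$\tilde S$, so it equals $Y$. By (a), complementarity expresses each interior
vector as a fixed linear combination of core vectors. So $X$ is the only solution.
Finally, $\dim\ker\Ss=\dim\ker\tilde S=\rank Y=\rank X$.
\end{proof}

\subsubsection{From integer costs to graphs}\label{sec:graphs}
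Let $C\in\sym^n$ have integer entries, let $\Delta$ be an integer with
$\sum_{j\ne i}|C_{ij}|\le\Delta$ for all $i$, and put $q=2\Delta+1$. The graph
$\Gamma(C)$ has vertex set $\{1,\dots,n\}\times\{\pm1\}\times\Z/q\Z$ and two kinds
of edges. First, join every $(i,+1,l)$ to every $(i,-1,l')$. Second, for $i<j$,
join $(i,\sigma,l)$ to $(j,\sigma\operatorname{sign}(C_{ij}),l+a)$ for
$a=1,\dots,|C_{ij}|$. The maximum degree is at most $q+\Delta$.

Define the matrix $P$ by $(Px)_{(i,\sigma,l)}=\sigma x_i$. We call $(i,+1,0)$ the
\emph{representative} of $i$, and let $R^\top$ be restriction to the
representatives. Then $P^\top P=2qI$ and $R^\top P=I$.

\begin{lemma}\label{lem:graph}
The solutions for $\Gamma=\Gamma(C)$ are the matrices $PXP^\top$ with $X$ a solution
for $C$. If $C$ is strictly nondegenerate, so is $\Gamma$. For all $X\in\Ell_n$ and
$\hat X\in\Ell_{2qn}$,
\[
\gap_\Gamma(PXP^\top)=2q\gap_C(X),\qquad
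\gap_C(R^\top\hat XR)\le2q\gap_\Gamma(\hat X).
\]
\end{lemma}
\begin{proof}
We may assume $\diag(C)=0$. Let $S=C-\Diag(y)$ be the optimal slack. Then
$|y_i|\le\Delta$ and $\opnorm S\le2\Delta$. The adjacency matrix $A$ of $\Gamma$
satisfies $AP=P(C-qI)$. Put $\hat y_{(i,\sigma,l)}=y_i-q$ and
$\hat S=A-\Diag(\hat y)$, so that $\hat SP=PS$.

The edges of the first kind form complete bipartite graphs, and their adjacency
matrix is positive semidefinite on $\range(P)^\perp$. The adjacency matrix of the
second kind has norm at most $\Delta$. So $\hat S\succeq(q-2\Delta)I=I$ on the
invariant subspace $\range(P)^\perp$. For $\xi=Px+\zeta$ with
$\zeta\perp\range(P)$, we obtain
\[
\xi^\top\hat S\xi\ge2q\,x^\top Sx+\norm\zeta^2,\qquad
\xi^\top RSR^\top\xi\le2x^\top Sx+4\Delta\norm\zeta^2\le2q\,\xi^\top\hat S\xi .
\]
Thus $\hat S\succeq0$ and $\ker\hat S=P\ker S$. It follows that $\hat S$ is the
optimal slack for $\Gamma$, and that the solutions are as claimed. The rank of a
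solution and the nullity of the slack are preserved. The two gap relations follow
from $P^\top\hat SP=2qS$ and $RSR^\top\preceq2q\hat S$.
\end{proof}

\section{Application: error bounds and sensitivity of solution}\label{sec:constant}
Our example lets two chains pull against each other. Take a core of two vectors
$v_1,v_2$ with $B=0$. Attach a \emph{first chain} to $(v_1,v_2)$ and a
\emph{second chain} to $(v_1,-v_2)$, both of length $k$. The resulting cost $C_k$
has order $4k+4$. A residual adds at most $5$ to the off-diagonal absolute row sum
of a vector with coefficient $1$, and at most $8$ to that of a vector with
coefficient $2$. Hence we may take $\Delta=26$ and $2q=106$. Let
$G_k=\Gamma(C_k)$. This graph has $n=424(k+1)$ vertices and maximum degree at
most~$79$.

\begin{theorem}\label{thm:constant}
For $k\ge2$, the graph $G_k$ is strictly nondegenerate and its solution has rank
two. Moreover:
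\begin{enumerate}
\item[(a)] Its constant in \eqref{EB} satisfies $\kappa\ge2^{2^{k-1}}/424$.
\item[(b)] After adding $212\cdot2^{-2^{k-1}}$ to a suitable symmetric pair of
entries of its adjacency matrix, every solution $X'$ satisfies
$\norm{X'-\Xs}_\infty\ge\frac14$.
\end{enumerate}
\end{theorem}
\begin{proof}
With $t=\ip{v_1}{v_2}$, the objective \eqref{eq:reduced} is
$\varphi_k(t)+\varphi_k(-t)$. It is convex and even, so $C_k$ has a solution $X$
with $t=0$. By Lemma~\ref{lem:energy}, the optimal value of $C_k$ satisfies
\begin{equation}\label{eq:value}
0<2\varphi_k(0)\le\varphi_k(-\tfrac12)+\varphi_k(\tfrac12)\le\eta_k<1 .
\end{equation}
Theorem~\ref{thm:chain} applies with $Y=I_2$, and complementarity gives
$\tilde S=0$. So $\Ss$ has nullity two and $X$ has rank two. This proves strict
complementarity.

By Theorem~\ref{thm:chain}(a), in every solution each interior vector equals
$\gamma_1v_1+\gamma_2v_2$, with coefficients determined by $\Ss$. The solution $X$
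shows that $\gamma_1^2+\gamma_2^2=1$. If $\gamma_1\gamma_2=0$ for all interior
vectors, then $X$ is an integer matrix and the optimal value is an integer,
contrary to \eqref{eq:value}. So $\gamma_1\gamma_2\ne0$ for some interior vector.
This vector has unit length only if $t=0$, which proves uniqueness.
Lemma~\ref{lem:graph} transfers these facts to $G_k$.

Let $a,b$ be the representatives of $v_1,v_2$, so that $(\Xs)_{ab}=0$. By
\eqref{eq:value} and Lemma~\ref{lem:graph}, the graph has a feasible $Z$ with
$Z_{ab}=-\frac12$ and $\gap(Z)\le106\eta_k$. This proves (a). For (b), perturb the
entries $(a,b)$ and $(b,a)$. Comparing $X'$ with $Z$ gives
$424\eta_kX'_{ab}\le106\eta_k-212\eta_k$, so $X'_{ab}\le-\frac14$.
\end{proof}

The next result shows that the growth in Theorem~\ref{thm:constant} is close to the
worst possible, and that it cannot occur in rank one. We prove it in
Appendix~\ref{app:upper} by bounding the quantities in the estimate of Ding and
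Udell.

\begin{proposition}\label{prop:upper}
Every strictly nondegenerate graph on $n\ge2$ vertices has
$\kappa\le2^{2^{O(n\log n)}}$. If its solution has rank one, then
$\kappa\le2^{O(n\log n)}$.
\end{proposition}

\section{Application: interior point methods}\label{sec:ipm}
A large $\kappa$ alone does not rule out a fast method, since quadratic convergence
would reach the gap $\eta_k$ in $O(k)$ steps. We show that a path-following method
cannot converge that fast on $G_k$ until the gap is already doubly exponentially
small. The argument has two steps:
\begin{enumerate}
\item Describe neighborhoods of central paths without reference to a barrier.
\item Show that a curve of low degree cannot stay in such a neighborhood for long.
\end{enumerate}

\subsection{Central points}
\begin{definition}
Let $0<\theta\le1$. A point $X\in\Ell_n$ is \emph{$\theta$-central} if
$X\succeq\theta Z$ for every $Z\in\Ell_n$ with $\gap(Z)\le\gap(X)$.
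\end{definition}

\begin{lemma}\label{lem:central}
Let $0<\beta\le1$.
\begin{enumerate}
\item[(a)] Suppose $X$ lies in the usual wide neighborhood: $X\succ0$ is feasible,
and some dual feasible slack $S\succ0$ satisfies
\begin{equation}\label{eq:wide}
\lambda_{\min}(XS)\ge\beta\ip XS/n .
\end{equation}
Then $\ip{X^{-1}}{Z}\le n/\beta$ for every feasible $Z$ with
$\gap(Z)\le\gap(X)$. In particular, $X$ is $(\beta/n)$-central.
\item[(b)] Let $Q$ be a closed convex set with a nondegenerate
$\nu$-self-concordant barrier $F$, and let $\pi$ be an affine map with
$\pi(Q)=\Ell_n$. Let $z_\mu$ minimize $\ip{C}{\pi(z)}/\mu+F(z)$ for some $\mu>0$.
If
\begin{equation}\label{eq:nbhd}
z\in\beta z_\mu+(1-\beta)Q\quad\text{and}\quad z_\mu\in\beta z+(1-\beta)Q,
\end{equation}
then $\pi(z)$ is $\beta^2/(1+3\nu)$-central.
\end{enumerate}
\end{lemma}
Condition \eqref{eq:nbhd} holds, for example, throughout the Dikin ellipsoid of
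radius $1-\beta$ at $z_\mu$.
\begin{proof}
(a) We have $\ip SZ\le\ip SX$, and \eqref{eq:wide} says
$S\succeq(\beta\ip XS/n)X^{-1}$. This gives the trace bound, and hence
$X^{-1/2}ZX^{-1/2}\preceq(n/\beta)I$.

(b) We use two standard facts \cite[Theorems 4.1.5 and 4.2.5]{Nes04}. The unit
Dikin ellipsoid at $z_\mu$ lies in $Q$. Also, every $z'\in Q$ with
$\ip{\nabla F(z_\mu)}{z'-z_\mu}\ge0$ is within distance $\nu+2\sqrt\nu\le3\nu$ of
$z_\mu$ in the local norm. Put $X_\mu=\pi(z_\mu)$. By optimality of $z_\mu$, the
second fact applies whenever $\gap(\pi(z'))\le\gap(X_\mu)$. In that case
$z_\mu-(z'-z_\mu)/(3\nu)\in Q$, and applying $\pi$ gives
$(1+3\nu)X_\mu\succeq\pi(z')$.

Let $X=\pi(z)$. By \eqref{eq:nbhd}, $X\succeq\beta X_\mu$ and
$\gap(X_\mu)\ge\beta\gap(X)$. If $Z$ is feasible with $\gap(Z)\le\gap(X)$, and
$\Xs$ is a solution, then $\beta Z+(1-\beta)\Xs$ has gap at most $\gap(X_\mu)$.
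Therefore $(1+3\nu)X\succeq\beta(1+3\nu)X_\mu\succeq\beta^2Z$.
\end{proof}

\subsection{The lower bound}
An \emph{arc of degree at most $D$} is a curve $s\mapsto M(s)/f_0(s)$ on $[0,1]$.
Here $M$ is a matrix polynomial, $f_0$ is a scalar polynomial with no zero in
$[0,1]$, and both have degree at most $D$. Their coefficients are arbitrary real
numbers. Ordinary Newton steps have $D=1$, and higher order predictor steps have
larger $D$.

\begin{theorem}\label{thm:ipm}
Let $k\ge8$ and $D\ge1$. For the graph $G_k$, consider a continuous feasible path
made of $K$ arcs of degree at most $D$. Suppose it starts at a point with gap at
least $1$ and ends at $X_{\rm end}$.
\begin{enumerate}
\item[(a)] If every point of the path is $\theta$-central and
$\norm{X_{\rm end}-\Xs}_\infty<\theta/24$, then
\[
K\ge\frac{2^{k-1}-8}{864\,D^6\log(400/\theta)} .
\]
\item[(b)] There is an absolute constant $c>0$ such that, if every point of the
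path lies in the neighborhood \eqref{eq:wide} and
$\norm{X_{\rm end}-\Xs}_\infty<c\beta$, then
\[
K\ge\frac{2^{k/2}-8}{864\,D^6\log(400n/\beta)} .
\]
\end{enumerate}
\end{theorem}

Recall that $n=424(k+1)$. So by Lemma~\ref{lem:central}, if $\nu$, $1/\beta$ and
$D$ are polynomial in $n$, then $2^{\Omega(n)}$ steps are needed to reach a certain
inverse polynomial distance. In the usual wide neighborhood with fixed $\beta$,
they are needed to reach a constant distance.

\begin{proof}
Below, $u_j$ and $w_j$ denote the representatives of the vectors of the first
chain. We use the following test points. Take $\ip{v_1}{v_2}=-\frac12$, so that the
first chain has $\omega_0=0$, and give the second chain energy at most $\eta_k$. If
the first chain has energy at most $E$, then Lemma~\ref{lem:graph} yields a
feasible point $Z$ for $G_k$ with
\begin{equation}\label{eq:test}
\gap(Z)\le106(E+\eta_k).
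\end{equation}

\emph{Step 1: central points obey fractional power laws.}
Fix $0\le i<k$, and put $\alpha=2^{i-k}\le\frac12$. Let $\ell(X)=\norm{u_i-w_i}^2$.
This function is linear in $X$ and monotone in the semidefinite order. We claim
that every $\theta$-central $X$ with $\epsilon=\gap(X)\in[256\eta_k,1]$ satisfies
\begin{equation}\label{eq:power}
\tfrac14\theta\epsilon^\alpha\le\ell(X)\le400\epsilon^\alpha .
\end{equation}
By Lemma~\ref{lem:graph} and \eqref{eq:value}, the first chain of $R^\top XR$ has
energy at most $\eta_k+106\epsilon\le107\epsilon$. If $107\epsilon\le1$, then
Lemma~\ref{lem:energy}(b) gives
$\ell(X)\le36(107\epsilon)^\alpha\le400\epsilon^\alpha$. Otherwise the upper bound
follows from $\ell\le4$.

For the lower bound, put $s=\epsilon^\alpha/16$. Use Lemma~\ref{lem:link} with
$\omega_0=\dots=\omega_i=0$ and $\omega_{i+1}=-s$, and finish the chain from index
$i+1$. By \eqref{eq:finish}, its energy is at most $s^{1/\alpha}\le\epsilon/256$.
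The resulting test point has $\gap(Z)\le\epsilon$ and $\ell(Z)=4s$. Since
$X\succeq\theta Z$, the claim follows.

\emph{Step 2: one arc covers few scales.}
Consider an arc of $\theta$-central points, and suppose $8D\le2^k$. (Otherwise both
asserted bounds are below $1$.) Choose $i$ so that $4D\le1/\alpha<8D$. Along the
arc, $\epsilon=f_1/f_0$ and $\ell=f_2/f_0$ for polynomials of degree at most $D$.
There are $(2D+1)(D+1)\le6D^2$ products $f_1^af_2^bf_0^{2D-a-b}$ with $a+b\le2D$.
They lie in a space of dimension $2D^2+1$, so they are linearly dependent. Hence a
nontrivial relation
\[
\sum_{a+b\le2D}c_{ab}\,\epsilon^a\ell^b=0
\]
holds along the arc.

Take a point of the arc with $\epsilon\in[256\eta_k,1]$. There $\ell>0$, and the two
largest terms of the relation differ in absolute value by a factor of at most
$6D^2$. Let $(a,b)\ne(a',b')$ be their exponents. Taking logarithms and using
\eqref{eq:power}, we get
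\[
\Bigl|\log\frac{|c_{ab}|}{|c_{a'b'}|}+\bigl(a-a'+\alpha(b-b')\bigr)\log\epsilon\Bigr|
\le\log(6D^2)+2D\log\frac{400}\theta\le3D\log\frac{400}\theta .
\]
Since $\alpha|b-b'|\le\frac12$, the coefficient of $\log\epsilon$ has absolute
value at least $\alpha>1/(8D)$. So each pair of exponents confines $\log\epsilon$
to an interval of length at most $48D^2\log(400/\theta)$. There are at most
$18D^4$ pairs. Thus the values of $\log(1/\epsilon)$ in $[0,2^{k-1}-8]$ that occur
on the arc have measure at most $864D^6\log(400/\theta)$.

\emph{Step 3: the path must cover all scales.}
For (a), take $\omega_0=0$ and $\omega_1=-\frac12$, and finish the chain from
index $1$. By \eqref{eq:finish} and \eqref{eq:test}, the test point has
$\gap(Z)\le256\eta_k$. Let $T=\{u_0,u_1,u_2\}$. The block $Z_T$ has trace $3$, and
determinant $3/16$ by \eqref{eq:det}. So
$\lambda_{\min}(Z_T)\ge\frac3{16}\cdot\frac49=\frac1{12}$. Every $\theta$-central
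$X$ with $\gap(X)\ge256\eta_k$ therefore has $\lambda_{\min}(X_T)\ge\theta/12$. But
$(\Xs)_T$ is singular, since $\Xs$ has rank two, and it has the same diagonal as
$X_T$. Hence $\norm{X-\Xs}_\infty\ge\theta/24$. It follows that
$\gap(X_{\rm end})<256\eta_k$. By continuity, $\log(1/\epsilon)$ takes every value
in $[0,2^{k-1}-8]$ along the path, and Step 2 gives (a).

For (b), put $L=\lfloor k/2\rfloor$. Take $\omega_0=0$ and
$\omega_1=\dots=\omega_L=-\frac12$, choosing the vector $e$ of
Lemma~\ref{lem:link} orthogonal to all earlier vectors each time. Finish the chain
from index $L$. The test point has $\gap(Z)\le\epsilon_0:=256\cdot2^{-2^{k/2}}$.
Let $J=\{u_0,\dots,u_{L+1}\}$. In each of the first $L$ links, \eqref{eq:det} is
positive, so $\gamma_3\ne0$. Gram--Schmidt orthonormalization of $J$ is therefore
given by a triangular matrix $U$ with three nonzero diagonals, whose entries come
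from a fixed finite set. From $UZ_JU^\top=I$ we get $Z_J\succeq c_1I$ for an
absolute constant $c_1>0$.

Let $X$ satisfy \eqref{eq:wide} and $\gap(X)\ge\epsilon_0$. The inequality
$X^{-1}\succeq(X_J)^{-1}\oplus0$ and Lemma~\ref{lem:central}(a) give
$\tr((X_J)^{-1})\le n/(c_1\beta)$. Choose $\lfloor(L+2)/3\rfloor=\Omega(n)$
disjoint triples $T\subset J$. The same matrix inequality shows that
$\sum_T\tr((X_T)^{-1})\le\tr((X_J)^{-1})$. So some triple has
$\lambda_{\min}(X_T)\ge2c\beta$, for an absolute constant $c>0$. As before,
$\norm{X-\Xs}_\infty\ge c\beta$. Hence $\gap(X_{\rm end})<\epsilon_0$, and Step 2
with $\theta=\beta/n$ gives (b).
\end{proof}

\begin{remark}[Scope and sharpness]
Theorem~\ref{thm:ipm} does not cover infeasible methods or steps that leave the
neighborhood. Within its scope it is nearly sharp. The short-step method halves its
bound on the gap every $O(\sqrt n)$ steps \cite{Nes04}. By
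Proposition~\ref{prop:upper}, it reaches any inverse polynomial distance in
$2^{O(n\log n)}$ steps on every strictly nondegenerate graph.
\end{remark}

\section{Application: complexity of locating the solution}\label{sec:complexity}
We now turn to arbitrary algorithms in the Turing model. Consider an SDP with
rational data,
\begin{equation}\tag{$\mathcal Q$}\label{Q}
\begin{array}{ll}
\text{minimize}& c^\top x\\
\text{subject to}& L(x)=L_0+\sum_{i=1}^dx_iL_i\succeq0,\quad x\in[-1,1]^d .
\end{array}
\end{equation}
We assume that \eqref{Q} is feasible, and nothing else.

\begin{theorem}\label{thm:universal}
Given a feasible problem \eqref{Q} and a positive integer $H$ in unary, one can
construct in deterministic polynomial time a strictly nondegenerate graph, together
with pairs of vertices $(a_i,a_i')$, such that some solution $x_\star$ of \eqref{Q}
satisfies
\[
|(\Xs)_{a_ia_i'}-(x_\star)_i|\le2^{-2^H}\qquad\text{for }i=1,\dots,d .
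\]
\end{theorem}

The proof has three steps. We encode the feasible set of \eqref{Q} as a face of
$\Ell_m$. We show that a lexicographic perturbation of the cost selects a point
near an optimal one and makes the problem strictly nondegenerate. This perturbation
has exponentially many digits, so in the last step we let chains produce it.

\subsection{Encoding the feasible set}
The core consists of \emph{base} vectors $v_1,\dots,v_{m_0}$ and auxiliary vectors
$z_1,\dots,z_{m-m_0}$. Its cost has the form
\begin{equation}\label{eq:core}
\ip BY=\sum_j\Bigl\|\sum_{i=1}^{m_0}b_{ji}v_i-\lambda_jz_j\Bigr\|^2,
\end{equation}
with nonzero vectors $b_j\in\Z^{m_0}$ and positive integers $\lambda_j$. Number the
pairs of distinct base vectors $e=1,\dots,N$, and let $t_e(Y)$ be the inner product
of pair $e$. Thus all signs $\sigma_e$ are $+1$. The following lemma is proved in
Appendix~\ref{app:face}.

\begin{lemma}\label{lem:face}
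From \eqref{Q} one can compute in polynomial time a cost \eqref{eq:core}, with all
$|b_{ji}|$ and $\lambda_j$ bounded by an absolute constant, a numbering of the base
pairs, and pairs of core indices $(a_i,a_i')$ with the following properties. Put
$\mathcal F=\{Y\in\Ell_m:\ip BY=0\}$ and $x(Y)=(Y_{a_ia_i'})_{i=1}^d$.
\begin{enumerate}
\item[(a)] The map $x(\cdot)$ sends $\mathcal F$ onto the feasible set of \eqref{Q}.
\item[(b)] On $\mathcal F$, $t_1(Y)$ is a fixed positive multiple of $c^\top x(Y)$.
\item[(c)] On $\mathcal F$, $|t_e(Y)|\le\frac14$ for all $e$.
\end{enumerate}
\end{lemma}

\subsection{Lexicographic perturbation}
We perturb only the base pairs, because Lemma~\ref{lem:face}(c) keeps them in the
range where we control the slope of a chain. These directions are enough.

\begin{lemma}\label{lem:generic}
For $B$ of the form \eqref{eq:core}, the cost $B(g)$ is strictly nondegenerate for
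almost every $g\in\R^N$.
\end{lemma}
\begin{proof}
Let $Z\in\Ell_{m_0}$ be the Gram matrix of the base vectors, viewed as a point of
$\R^N$, and put $\rho_j=(b_j^\top Zb_j)^{1/2}$. Minimizing \eqref{eq:core} over the
$z_j$ gives $f(Z)=\sum_j(\rho_j-\lambda_j)^2$. Set $f=+\infty$ outside
$\Ell_{m_0}$. Then $f$ is closed, convex and semialgebraic.

For almost every $g$, the function $f+\ip g\cdot$ has a unique minimizer $Z$, and
$-g$ lies in the relative interior of $\partial f(Z)$. This is a theorem of
\cite{DL11}, and in our case it has a short proof. Uniqueness holds whenever the
finite convex function $f^*$ is differentiable at $-g$. The graph of $\partial f$
has dimension at most $N$, since $(Z,v)\mapsto Z+v$ is injective on it by
monotonicity. Replacing each $\partial f(Z)$ by its relative boundary lowers the
dimension of every nonempty fiber. So the union of these boundaries has dimension
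less than $N$.

Fix such $g$ and $Z$. All $\rho_j$ are positive. Otherwise, moving to $(1-s)Z+sI$
would lower one term by a positive multiple of $\sqrt s$ and raise the others by at
most $O(s)$. Hence $z_j=\rho_j^{-1}\sum_ib_{ji}v_i$ is forced, the solution $Y$ for
$B(g)$ is unique, and $\rank Y=\rank Z$.

The formula for $f$ is differentiable at $Z$. By Slater's condition, the normal cone
of $\Ell_{m_0}$ at $Z$ consists of the off-diagonal parts of the matrices
$-\tilde S$ with $\tilde S\succeq0$ and $\tilde SZ=0$. Relative interiors commute
with linear maps. So there is such an $\tilde S$ with
$\dim\ker\tilde S=\rank Z$ that agrees off the diagonal with
$\sum_eg_eE_e+\sum_j(1-\lambda_j/\rho_j)b_jb_j^\top$. Let $\mathbf e_j$ be the
coordinate vector of $z_j$, pad $b_j$ with zeros, and put
\[
S=(\tilde S\oplus0)+\sum_j\frac{\lambda_j}{\rho_j}
(b_j-\rho_j\mathbf e_j)(b_j-\rho_j\mathbf e_j)^\top .
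\]
Then $S\succeq0$, $SY=0$, and $S$ agrees with $B(g)$ off the diagonal. So $S$ is
the optimal slack. Each vector in $\ker\tilde S$ has exactly one extension to a
vector in $\ker S$, and all of $\ker S$ arises in this way. Thus
$\dim\ker S=\rank Y$.
\end{proof}

A chain fixes its slope only up to a power. We therefore need a large region of
good perturbations. For an integer $\Lambda\ge2$, let
\[
\mathcal T_\Lambda=\{g\in\R^N:\ 0<g_1\le2^{-\Lambda},\ \
0<g_{e+1}\le g_e^\Lambda\text{ for }e<N\}.
\]

\begin{lemma}\label{lem:tower}
A nonzero integer polynomial of degree less than $\Lambda$, whose coefficients have
absolute sum less than $2^\Lambda$, has constant nonzero sign on
$\mathcal T_\Lambda$.
\end{lemma}
\begin{proof}
Order its monomials lexicographically, comparing the exponents of $g_N$ first, and
let $g^a$ be the least. For another monomial $g^b$, let $e$ be the last index with
$b_e\neq a_e$, so that $b_e>a_e$. If $e=1$, then $g^b/g^a\le g_1$. If $e>1$, then
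$g^b/g^a\le g_e/g_{e-1}^{\Lambda-1}\le g_{e-1}\le g_1$. As $g_1\le2^{-\Lambda}$,
the term in $g^a$ outweighs all the others together.
\end{proof}

We combine this with effective quantifier elimination
\cite[Theorem 14.16]{BPR06}, in the following form.
\begin{quote}
\textbf{(QE)} Consider a prenex formula over the reals with a fixed number of
quantifier blocks. Let $V$ be the product of the block sizes and the number of free
variables. Suppose its polynomials have degree at most $D\ge2$ and integer
coefficients of bit length at most $\tau$. Then it is equivalent to a
quantifier-free formula whose polynomials have degree $D^{O(V)}$ and integer
coefficients of bit length $\tau D^{O(V)}$.
\end{quote}

\begin{lemma}\label{lem:good}
Let $B$ be as in Lemma~\ref{lem:face}. There is a positive integer $K$, given by a
fixed polynomial in $H$ and the size of \eqref{Q}, such that for $\Lambda=2^K$ every
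$g\in\mathcal T_\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] $B(g)$ is strictly nondegenerate.
\item[(b)] Every $Y\in\Ell_m$ with $\ip BY\le g_1$ has $|t_e(Y)|\le\frac13$ for all $e$.
\item[(c)] For every solution $Y$ for $B(g)$, some solution $x_\star$ of \eqref{Q}
satisfies $\norm{x(Y)-x_\star}_\infty\le2^{-2^H}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each property is a formula in $g$ with a bounded number of quantifier blocks,
polynomially many variables, bounded degree, and coefficients of polynomial bit
length. Indeed, semidefiniteness is expressed by a factorization, strict
complementarity of an optimal pair by $Y+S\succ0$, and $2^{-2^H}$ by $H$ squarings.
By (QE), for a suitable polynomial $K$, all nonzero polynomials in the three
quantifier-free descriptions satisfy the hypotheses of Lemma~\ref{lem:tower}. So
each property holds either everywhere or nowhere on $\mathcal T_\Lambda$. It
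remains to find one point for each.

Property (a) holds somewhere by Lemma~\ref{lem:generic}, since $\mathcal T_\Lambda$
has nonempty interior. For the others, take $g_e=s^{\Lambda^{e-1}}$ with
$s\downarrow0$. Property (b) holds for small $s$ by compactness and
Lemma~\ref{lem:face}(c). Any solution $Y_s$ for $B(g)$ satisfies
\[
\ip B{Y_s}+s\,t_1(Y_s)\le s\min_{\mathcal F}t_1+O(s^2).
\]
Since $\ip B{Y_s}\ge0$, every limit point of such solutions lies in $\mathcal F$ and
minimizes $t_1$ there. By Lemma~\ref{lem:face}(a,b) and compactness, (c) holds for
small $s$.
\end{proof}

\subsection{Producing the perturbation with chains}
\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take $B$ from Lemma~\ref{lem:face} and $K,\Lambda$ from Lemma~\ref{lem:good}.
Attach to base pair $e$ a chain of length $k_e=e(K+6)$, and let $C$ be the
resulting cost. It is an integer matrix of polynomial order with polynomially
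bounded entries. So $\Gamma(C)$ can be built in polynomial time. The construction
uses only the number $K$; it does not carry out quantifier elimination.

Let $Y$ be the core block of a solution for $C$. Compare it in \eqref{eq:reduced}
with a point of $\mathcal F$. Lemmas~\ref{lem:energy}(a) and~\ref{lem:face}(c) give
$\ip BY\le\sum_e\eta_{k_e}\le2^{-\Lambda}$. The set $\mathcal T_\Lambda$ contains a
point with first coordinate $2^{-\Lambda}$, so Lemma~\ref{lem:good}(b) gives
$|t_e(Y)|\le\frac13$ for all $e$.

By Lemma~\ref{lem:energy}(c) and Theorem~\ref{thm:chain}(b), $Y$ is a solution for
some $B(g)$ with
\[
2^{-2^{k_e+4}}\le g_e\le6\eta_{k_e}\le2^{-2^{k_e-2}} .
\]
Thus $g_1\le2^{-\Lambda}$. Since $k_{e+1}-2=K+(k_e+4)$, we also have
$g_{e+1}\le g_e^\Lambda$. Hence $g\in\mathcal T_\Lambda$.
Lemma~\ref{lem:good}(a) and Theorem~\ref{thm:chain}(c) show that $C$ is strictly
nondegenerate, and Lemma~\ref{lem:good}(c) gives the accuracy of $x(Y)$. By
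Lemma~\ref{lem:graph}, the graph $\Gamma(C)$ and the representatives of
$a_i,a_i'$ have the required properties.
\end{proof}

\emph{Exact semidefinite feasibility} is the problem of deciding, for rational
$L_0,\dots,L_d$, whether $L(x)\succeq0$ for some $x\in\R^d$.

\begin{corollary}\label{cor:complete}
Fix $0<\delta<1$. The following task is polynomial-time Turing equivalent to exact
semidefinite feasibility: given a graph that is promised to be strictly
nondegenerate, and two vertices $a,a'$, compute $(\Xs)_{aa'}$ within error $\delta$.
\end{corollary}
\begin{proof}
If $L(x)\succeq0$ is solvable, it has a solution $\bar x$ with
$\norm{\bar x}_\infty\le2^{2^r}$, where $r$ is a fixed polynomial in the input size
\cite{PK97}. Maximize $z$ over $z,\tau_0,\dots,\tau_r,x_1,\dots,x_d\in[-1,1]$
subject to
\[
\tau_0=\frac{1+z}4,\qquad
\begin{bmatrix}\tau_{j+1}&\tau_j\\ \tau_j&(1+z)/2\end{bmatrix}\succeq0\quad(j<r),
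\qquad \tau_rL_0+\sum_ix_iL_i\succeq0 .
\]
This problem has the form \eqref{Q}. It is feasible, with $z=-1$ and all other
variables zero. If $\bar x$ exists, then $z=1$, $\tau_j=2^{-2^j}$,
$x=\tau_r\bar x$ is feasible. Conversely, $z>-1$ forces $\tau_r>0$, and then
$L(x/\tau_r)\succeq0$. So the optimal $z$ is $1$ if the system is solvable and
$-1$ otherwise. Apply Theorem~\ref{thm:universal} with $2^{-2^H}<1-\delta$. The
sign of any $\delta$-approximation to the entry that encodes $z$ decides the
system.

For the other direction, let $A$ be the adjacency matrix and $t$ a rational number.
Then $(\Xs)_{aa'}\ge t$ if and only if the semidefinite system
\[
X\in\Ell_n,\qquad A-\Diag(y)\succeq0,\qquad\ip AX=\ones^\top y,\qquad X_{aa'}\ge t
\]
is feasible. Bisection on $t$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}
Strict complementarity fixes the exponent in the error bound. Our results show that
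the whole difficulty of exact semidefinite programming can remain in the constant.
We close by comparing them with the literature.

\paragraph{Error bound and sensitivity of solution.}
Sturm \cite{Stu00} related the exponent to the singularity degree, and used
repeated squaring to show that it can be exponentially bad. Tanigawa \cite{Tan17}
found large singularity degree in matrix completion. The failure of strict
complementarity is studied by de Carli Silva and Tun\c cel \cite{dCST19} for
\eqref{P}, and by Pataki \cite{Pat26} in general. Repeated squaring also drives
Khachiyan's SDPs with doubly exponentially large solutions; see \cite{PT24}. Our
chain borrows this mechanism. What it adds is Theorem~\ref{thm:chain}, which makes
the mechanism compatible with uniqueness and strict complementarity on the fixed,
well-conditioned feasible set $\Ell_n$. Explicit constants under strict
complementarity are given by Ding and Udell \cite{DU20} and, without uniqueness, by
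Nishijima, Li and Louren\c co \cite{NLL26}. Theorem~\ref{thm:constant} shows that
any such constant must sometimes be doubly exponential in the input size.
Similarly, for $G_k$ the local Lipschitz bound of \cite{NO99} has either a doubly
exponential constant or a doubly exponentially small radius of validity.

\paragraph{Interior point methods.}
Counting the segments of a curve inside a wide neighborhood is an idea of
Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ18}. It was extended to all
self-concordant barriers in \cite{AGV22}. Our central points are modeled on the max
central path of \cite{ADLNV22}. Those papers concern linear programs, where the
methods are polynomial in the bit length, so the hard instances need enormous
coefficients. Theorem~\ref{thm:ipm} is exponential in the number of vertices of a
bounded degree graph. It comes from the fractional powers in \eqref{eq:power},
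which is also why it applies to curved steps.

\paragraph{Complexity.}
Exact semidefinite feasibility is in NP if and only if it is in coNP \cite{Ram97},
and is not known to be in either. It is at least as hard as comparing numbers
given by arithmetic circuits \cite{TV08}, although it becomes easy after a small
random perturbation \cite{TL26}. The work closest to
Section~\ref{sec:complexity} is by Bhardwaj, Chen and Narayanan \cite{BCN26}. They
encode semidefinite feasibility in the optimal faces of exact Max-Cut relaxations
of unweighted graphs. They too use a bounded reformulation, an embedding into a
face, and a removal of weights, and we claim no novelty for such steps. In their
instances an optimal cut is supplied, and the hard question concerns the rest of
the optimal face. In ours the optimal face is guaranteed to be a single strictly
complementary point, and the hard question is its rough location. This contrast
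between small residual and small distance parallels the results of Etessami and
Yannakakis \cite{EY10} on Nash equilibria.

\paragraph{Other borrowed ideas.}
Reading the dual slack as an equilibrium stress follows Connelly \cite{Con82}. The
induction in Theorem~\ref{thm:chain}(a) is a variant of zero forcing \cite{AIM08}.
Lexicographic perturbation is the classical remedy for degeneracy in linear
programming \cite{Cha52}.

\paragraph{Low rank?}
The graphs $G_k$ have solutions of rank two, but the graphs of
Theorem~\ref{thm:universal} have solutions of large rank. We do not know whether
Corollary~\ref{cor:complete} holds when the rank is also promised to be bounded. We
also do not know whether the factor $\log n$ in Table~\ref{tb:summary} is needed.

\begin{thebibliography}{ADLNV22}\small
\bibitem[ABGJ18]{ABGJ18} X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig.
Log-barrier interior point methods are not strongly polynomial.
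\emph{SIAM J. Appl. Algebra Geom.}, 2, 2018.
\bibitem[ADLNV22]{ADLNV22} X. Allamigeon, D. Dadush, G. Loho, B. Natura, and
L. A. V\'egh. Interior point methods are not worse than simplex. In \emph{FOCS}, 2022.
\bibitem[AGV22]{AGV22} X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant
barrier interior point method is strongly polynomial. In \emph{STOC}, 2022.
\bibitem[AHO97]{AHO97} F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton.
Complementarity and nondegeneracy in semidefinite programming.
\emph{Math. Program.}, 77, 1997.
\bibitem[AIM08]{AIM08} AIM Minimum Rank--Special Graphs Work Group. Zero forcing sets
and the minimum rank of graphs. \emph{Linear Algebra Appl.}, 428, 2008.
\bibitem[BCN26]{BCN26} A. Bhardwaj, C. Chen, and V. Narayanan. Optimal cuts and
optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.
\bibitem[BPR06]{BPR06} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real
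Algebraic Geometry}. Springer, second edition, 2006.
\bibitem[Cha52]{Cha52} A. Charnes. Optimality and degeneracy in linear programming.
\emph{Econometrica}, 20, 1952.
\bibitem[Con82]{Con82} R. Connelly. Rigidity and energy. \emph{Invent. Math.}, 66, 1982.
\bibitem[dCST19]{dCST19} M. K. de Carli Silva and L. Tun\c cel. Strict complementarity
in semidefinite optimization with elliptopes including the MaxCut SDP.
\emph{SIAM J. Optim.}, 29, 2019.
\bibitem[DL11]{DL11} D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex
optimization. \emph{Proc. Amer. Math. Soc.}, 139, 2011.
\bibitem[DLY26]{DLY26} L. Ding, H. Lu, and J. Yang. On the local linear convergence of
operator splitting methods for conic programming. arXiv:2608.16054, 2026.
\bibitem[DU20]{DU20} L. Ding and M. Udell. A strict complementarity approach to error
bound and sensitivity of solution of conic programs. arXiv:2012.00183, 2020.
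\bibitem[DU21]{DU21} L. Ding and M. Udell. On the simplicity and conditioning of low
rank semidefinite programs. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem[EY10]{EY10} K. Etessami and M. Yannakakis. On the complexity of Nash
equilibria and other fixed points. \emph{SIAM J. Comput.}, 39, 2010.
\bibitem[GW95]{GW95} M. X. Goemans and D. P. Williamson. Improved approximation
algorithms for maximum cut and satisfiability problems using semidefinite
programming. \emph{J. ACM}, 42, 1995.
\bibitem[LSZ98]{LSZ98} Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of
a symmetric primal-dual path following algorithm for semidefinite programming.
\emph{SIAM J. Optim.}, 8, 1998.
\bibitem[Nes04]{Nes04} Yu. Nesterov. \emph{Introductory Lectures on Convex
Optimization}. Kluwer, 2004.
\bibitem[NLL26]{NLL26} M. Nishijima, G. Li, and B. F. Louren\c co. Radial-type error
bounds for semidefinite feasibility problems without strict feasibility: qualitative
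estimates and asymptotic tightness. arXiv:2608.09013, 2026.
\bibitem[NO99]{NO99} M. V. Nayakkankuppam and M. L. Overton. Conditioning of
semidefinite programs. \emph{Math. Program.}, 85, 1999.
\bibitem[Pat26]{Pat26} G. Pataki. Strict complementarity in semidefinite programming,
singularity degree, and the (dis)connection of forward and backward errors.
arXiv:2607.12942, 2026.
\bibitem[PK97]{PK97} L. Porkolab and L. Khachiyan. On the complexity of semidefinite
programs. \emph{J. Global Optim.}, 10, 1997.
\bibitem[PT24]{PT24} G. Pataki and A. Touzov. How do exponential size solutions arise
in semidefinite programming? \emph{SIAM J. Optim.}, 34, 2024.
\bibitem[Ram97]{Ram97} M. V. Ramana. An exact duality theory for semidefinite
programming and its complexity implications. \emph{Math. Program.}, 77, 1997.
\bibitem[Stu00]{Stu00} J. F. Sturm. Error bounds for linear matrix inequalities.
\emph{SIAM J. Optim.}, 10, 2000.
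\bibitem[Tan17]{Tan17} S. Tanigawa. Singularity degree of the positive semidefinite
matrix completion problem. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem[TL26]{TL26} T. Tang and L.-H. Lim. Semidefinite programming is almost always
polynomial time. arXiv:2612.27844, 2026.
\bibitem[TV08]{TV08} S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and
arithmetic circuit evaluation. \emph{Discrete Appl. Math.}, 156, 2008.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Uniqueness and $n\ge2$ imply $\Ss\ne0$. Let $T$ be the smallest positive eigenvalue
of $\Ss$, let $r$ be its nullity, and let $\Pi$ be the orthogonal projector onto its
kernel. Let $\sigma$ be the smallest singular value of the map $\diag$ restricted
to $\{X:X=\Pi X\Pi\}$. Ding and Udell \cite[Lemma 2 and Corollary 1]{DU20} show that
$\sigma>0$ and that every feasible $X$ with $\epsilon=\gap(X)$ satisfies
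\[
\norm{X-\Xs}_F\le\Bigl(1+\frac1\sigma\Bigr)
\Bigl(\frac\epsilon T+\sqrt{\frac{2\epsilon\opnorm X}{T}}\Bigr).
\]
Since $\opnorm X\le n$ and $\epsilon\le2n^2$, it suffices to bound $T$ and $\sigma$
from below.

If $r=1$, then $\Xs$ has entries $\pm1$ and $\sigma=n^{-1/2}$. The matrix $\Ss$ is
integral and has norm at most $2n$. The product of its positive eigenvalues is a
positive integer, so $T\ge(2n)^{-n}$. This proves the second claim.

In general, $\sigma^2$ is an eigenvalue of the entrywise square $\Pi\circ\Pi$,
because $\diag(\Pi\Diag(z)\Pi)=(\Pi\circ\Pi)z$. Write
\[
S(y)=C-\Diag(y),\qquad \det(\tau I-S(y))=\sum_jc_j(y)\tau^j,\qquad
M(y)=\sum_{j\ge r}c_j(y)S(y)^{j-r}.
\]
Then $c_r(y_\star)\neq0$ and $M(y_\star)=c_r(y_\star)\Pi$. So $T$ and $\sigma^2$ are
roots of the nonzero polynomial $\Psi(y_\star,\cdot)$, where
\[
\Psi(y,\tau)=\det(\tau I-S(y))\,\det\bigl(\tau c_r(y)^2I-M(y)\circ M(y)\bigr).
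\]
The polynomials $\Psi$ and $c_j$ have integer coefficients, with degree and bit
length polynomial in $n$. The condition $S(y)\succeq0$ is a set of sign conditions
on the $c_j(y)$. By (QE) with one block of $n$ variables, the planar set
\[
\mathcal U=\{(p,\tau):\ \exists y\ \ S(y)\succeq0,\ \ones^\top y=p,\ \Psi(y,\tau)=0\}
\]
has a quantifier-free description of degree and bit length $n^{O(n)}$.

The dual solution is unique. Hence the real roots of $\Psi(y_\star,\cdot)$ are
exactly the second coordinates of the points of $\mathcal U$ with largest first
coordinate. A second use of (QE), now with a bounded number of variables, describes
this finite set with degree and bit length $n^{O(n)}$. Each of its points is a root
of a nonzero polynomial in the description, since otherwise the set would contain
an interval. Cauchy's bound for nonzero roots gives $T,\sigma^2\ge2^{-n^{O(n)}}$.
\qed

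\section{Proof of Lemma~\ref{lem:face}}\label{app:face}
\paragraph{Small coefficients.}
Multiply $L$ and $c$ by positive rationals so that $\opnorm{L(x)}\le1$ and
$|c^\top x|\le1$ on the cube. There, $L(x)\succeq0$ is equivalent to
$\opnorm{M_0}\le1$ for $M_0=I-L(x)$. Introduce scalar variables for the $x_i$, for
$c^\top x$, for the entries of $M_0$, and for the constants $0$ and $1$. At feasible
points they all lie in $[-1,1]$, and they are related by rational linear equations.

Clear denominators and expand the coefficients in binary. Each equation then says
that a signed sum of terms $2^{-j}\zeta$ vanishes, where $\zeta$ is a variable and
$j\ge0$ is polynomially bounded. Compute each term by repeated averaging with $0$.
Then average the signed terms along a complete binary tree, padded with zeros, and
require the result to be zero. Each operation adds a variable
$\zeta=(\pm\zeta'\pm\zeta'')/2$, which again lies in $[-1,1]$. We obtain
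polynomially many variables $\zeta_l\in[-1,1]$ and equations. Each equation has at
most three terms, bounded integer coefficients, and right-hand side $0$ or $1$.

\paragraph{One contraction.}
Put $M=M_0\oplus\Diag(\zeta)$. All the inequalities together say $\opnorm M\le1$.
All the equations, including those that impose the block structure, can be written
as $a^\top Mb=\gamma$. Here $\gamma\in\{0,1\}$, and $a,b$ are nonzero integer
vectors of bounded norm. Indeed, with coordinate vectors $\mathbf e_i$:
\begin{itemize}
\item an entry outside the blocks vanishes when $\mathbf e_i^\top M\mathbf e_j=0$;
\item given these zeros, $(M_0)_{ij}=\zeta_l$ reads
$(\mathbf e_i+\mathbf e_l)^\top M(\mathbf e_j-\mathbf e_l)=0$;
\item for $\sum_la_l\zeta_l=\gamma$, take $b$ to be the indicator of the support of $a$.
\end{itemize}

\paragraph{Base vectors.}
For each row index $i$ of $M$, take base vectors $p_{i1},\dots,p_{i4}$ and
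$q_{i1},\dots,q_{i4}$. Add a sufficiently large constant number of base vectors
$o_1,o_2,\dots$. Require distinct base vectors to be orthogonal, unless one is a $p$
and the other is a $q$. Require also
\[
\ip{p_{is}-p_{i1}}{q_{jt}}=0\quad(s>1),\qquad
\ip{p_{is}}{q_{jt}-q_{j1}}=0\quad(t>1).
\]
Then $\ip{p_{is}}{q_{jt}}=M_{ij}/4$ for some matrix $M$. The Gram matrix of the $p$'s
and $q$'s has identity diagonal blocks and off-diagonal block
$M\otimes\frac14\ones\ones^\top$. So such vectors exist exactly when
$\opnorm M\le1$. In particular, all inner products of distinct base vectors lie in
$[-\frac14,\frac14]$. Finally, impose each equation $a^\top Mb=\gamma$ in the form
$\ip{2\sum_ia_ip_{i1}}{2\sum_jb_jq_{j1}}=\gamma$.

\paragraph{Length conditions.}
Orthogonality of unit vectors $v,v'$ is equivalent to $\norm{3v+4v'}=5$. Every other
requirement has the form $\ip pq=\gamma\in\{0,1\}$, where $p$ is a bounded integer
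combination of the $p_{is}$ and $q$ is one of the $q_{jt}$. Given orthogonality,
$\norm p^2$ and $\norm q^2$ are known positive integers, and the requirement is
equivalent to
\[
\norm{p+q+o_1+\dots+o_r}^2=\norm p^2+\norm q^2+2\gamma+r .
\]
Choose a bounded $r\ge0$ that makes the right side a perfect square. All
requirements now read $\norm{\sum_ib_{ji}v_i}=\lambda_j$, with bounded integer data.
Such a condition holds exactly when the corresponding term of \eqref{eq:core}
vanishes for some unit vector $z_j$.

If $x_i$ sits at the diagonal position $l$ of $M$, add the redundant conditions
$\norm{\sum_sp_{ls}}=2$ and $\norm{\sum_tq_{lt}}=2$. Let $a_i,a_i'$ index their
auxiliary vectors. On $\mathcal F$, these vectors have inner product $M_{ll}=x_i$.
This proves (a), and (c) was noted above. For (b), let the first base pair be
$(p_{l1},q_{l1})$, where $l$ is the position of the variable $c^\top x$. \qed
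\end{document}
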